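# Robust Feedback Optimization Beyond Min-Max: Self-Tuned Regularization Attains the Max-Min Cost on Stable Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback optimization steers a plant to an efficient steady state using output measurements and a model of the input-output sensitivity. For uncertain sensitivities, Chan et al. proposed ridge and lasso controllers that aim at the min-max optimal input. Their tracking bound contains the norm of the applied input, and we show that both controllers can diverge. We give a controller whose regularization weight is set by the measured error. It applies to stable linear plants, positive definite input weights, smooth convex output costs, and compact convex uncertainty sets of any size. Below an explicit step size, its steady-state cost is at most the *max-min* value, up to a geometric transient and a drift term. No controller can guarantee a lower value over the uncertainty set, even if it knows the plant, and the min-max value can be larger by an arbitrary factor. We also obtain tracking bounds that depend only on the problem data and the initial condition. The controller neither probes nor identifies the plant. With $m$ inputs, robustly stabilizing linear time-invariant controllers can lose a factor of order $m$ against it.

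## I. Introduction

Power grids, process plants, and other large systems must run efficiently under disturbances that are not measured. Feedback optimization meets this need by placing an optimization algorithm in the control loop [1]. Measurements replace most of the model, but the algorithm still needs the steady-state sensitivity of the plant. A wrong sensitivity shifts the equilibrium and can destabilize the loop.

One line of work recovers the missing information online, through sensitivity estimation [2] or zeroth-order exploration [3]. These methods can approach the optimum of the true plant, at the price of exciting it.

A second line keeps the model fixed. Colombino et al. [4] prove convergence for static, possibly nonlinear plants when the approximate gradient is robustly strongly monotone. They also bound the distance to a stationary point. Related designs use linear matrix inequalities [5] or address repetitive tasks [6]. Regularization [7] and estimators [8] can remove timescale separation when the sensitivity is exact.

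The closest work is that of Chan et al. [9]. They minimize the worst-case cost over an uncertainty set, relate this problem to ridge and lasso regression, and bound the distance to its solution [9, Thm. 2]. Three issues remain. First, their bound involves $\|H-\hat H\|\|u_k\|$, the sensitivity error times the applied input, so it does not imply boundedness. Second, their regularization weights depend on the unknown solution. Third, the min-max value is the best guarantee for an input chosen *before* the plant responds, so it leaves room for feedback to do better.

In this paper, we resolve all three issues for stable linear plants with a positive definite input weight. Our contributions are the following.

- We express the max-min value through a regularized problem whose weight is proportional to the output error. This yields a controller with no regularization weight to tune.
- For any compact convex uncertainty set and any step size below an explicit threshold, we bound the steady-state cost by the max-min value, up to transient and drift terms. We also bound the tracking error without the term $\|H-\hat H\|\|u_k\|$. Convex input constraints and smooth convex output costs are allowed. For large uncertainty, we do not claim that the input converges to a point.
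- We show that this cost level is optimal, and that both the min-max input and linear time-invariant controllers can miss it by unbounded factors. For static plants, our one-step contraction factor is also optimal.

Our design combines known ideas. Reaching a max-min value by playing a scalar minimax game in the direction of the current error is Blackwell's approachability principle [10]. The Blackwell–Frank–Wolfe algorithm [11] uses gradients as these directions and controls time-averaged payoffs. Our averaging step, and the use of strong convexity to absorb its curvature term, come from generalized conditional gradient methods [12], [13]. The implicit variant follows contracting-point methods [14]. Weights proportional to the residual appear in the square-root lasso [15]. What is new, to our knowledge, is a max-min guarantee for the applied input at each time, in closed loop with an uncertain dynamical system under drifting disturbances.

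Section II states the problem. Section III derives the reformulation and the controller, and Section IV gives the guarantee. Section V examines its sharpness, and Section VI concludes.

## II. Background and Problem Formulation

### A. Preliminaries

The plant is

$$x_{k+1}=Ax_k+Bu_k+d_{x,k},\qquad y_k=Cx_k+d_{y,k},\tag{1}$$

with state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$, output $y_k\in\mathbb R^p$, and unmeasured disturbances $d_{x,k},d_{y,k}$. The spectral radius of $A$ is less than one. Freezing the input and disturbances at time $k$ gives the steady state $x_{\mathrm{ss},k}=(I-A)^{-1}(Bu_k+d_{x,k})$. The corresponding output is $Hu_k+d_k$, where $H=C(I-A)^{-1}B$ and $d_k=C(I-A)^{-1}d_{x,k}+d_{y,k}$.

The objective in [9] is $\|u\|_R^2+\lambda\|Hu+d_k-r_k\|_Q^2$. Here $r_k$ is a reference, $\lambda Q\succeq0$, and $\|u\|_R^2=u^\top Ru$. Let $\hat H$ be the available model, and let $S$ have full row rank with $S^\top S=\lambda Q$. We set

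$$G=SH,\qquad \hat G=S\hat H,\qquad w_k=S(d_k-r_k),\qquad e_k=S(y_k-r_k).$$

The error $e_k$ is measured, whereas $G$ and $w_k$ are unknown. We study the objective

$$\Phi(u;G,w)=\|u\|_R^2+f(Gu+w),\qquad u\in\mathcal U,\tag{2}$$

and write $\Phi_k(u)=\Phi(u;G,w_k)$.

The setting of [9] is $f=\|\cdot\|^2$ and $\mathcal U=\mathbb R^m$, with $G$ in one of the sets

$$\mathcal G_{\rm gen}=\{\hat G+\Delta:\|\Delta\|_F\le\varrho_{\rm gen}\},\qquad \mathcal G_{\rm col}=\{\hat G+\Delta:\|\Delta_i\|\le(\varrho_{\rm col})_i\ \ \forall i\},\tag{3}$$

where $\Delta_i$ is the $i$-th column. Define $\Omega(u)=\varrho_{\rm gen}\|u\|$ or $\Omega(u)=\varrho_{\rm col}^\top|u|$, respectively. In both cases $\Delta u$ ranges over the centered ball of radius $\Omega(u)$, as rank-one choices of $\Delta$ show (cf. [16], [17]). Hence, the min-max input $u_k^*$ minimizes

$$\|u\|_R^2+\big(\|\hat Gu+w_k\|+\Omega(u)\big)^2.\tag{4}$$

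The ridge and lasso controllers of [9] are

$$u_{k+1}=u_k-2\eta\big(Ru_k+\hat G^\top e_k+\rho_{\rm gen}u_k\big),\tag{5a}$$

$$u_{k+1}=\operatorname{soft}_{\eta\rho_{\rm col}}\big(u_k-2\eta(Ru_k+\hat G^\top e_k)\big),\tag{5b}$$

where $\operatorname{soft}_\tau(g)_i=\operatorname{sgn}(g_i)\max\{|g_i|-\tau_i,0\}$. Outside degenerate cases, the prescribed ridge weight is $\rho_{\rm gen}=\varrho_{\rm gen}\Phi(u_k^*;\hat G,w_k)^{1/2}/\|u_k^*\|$.

### B. Example: Divergence Despite Regularization

Take $x_{k+1}=\frac12x_k+\frac12Hu_k$ and $y_k=x_k$, with $r_k=(1,0)$, $S=I$, and

$$\hat H=\operatorname{diag}(1,\tfrac14),\qquad H=\operatorname{diag}(1,-\tfrac14),\qquad R=\mu I,\qquad \mu=\tfrac1{400}.$$

The plant lies in both sets (3) for $\varrho_{\rm gen}=\frac12$ and $\varrho_{\rm col}=(\frac12,\frac12)$. The minimizer of (4) is $(1,0)$, so $\rho_{\rm gen}=\frac1{40}$.

Let $\nu_k$ be the second input, and let $\zeta_k$ be $-4$ times the second state. Under (5a),

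$$\zeta_{k+1}=\tfrac12(\zeta_k+\nu_k),\qquad \nu_{k+1}=\nu_k-2\eta\big((\mu+\rho_{\rm gen})\nu_k-\tfrac1{16}\zeta_k\big).$$

The characteristic polynomial is $\chi(t)=\big(t-1+2\eta(\mu+\rho_{\rm gen})\big)(t-\frac12)-\frac{\eta}{16}$. Since $\chi(1)=\eta(\mu+\rho_{\rm gen}-\frac1{16})<0$, it has a root above one. The ridge loop is therefore unstable for every $\eta>0$.

For (5b), let $t>1$ be the root of $\chi$ for $\rho_{\rm gen}=0$, and put $\bar\nu=\frac{25}{3}(\rho_{\rm col})_2$. Substitution shows that

$$\nu_k=\bar\nu+t^k,\qquad \zeta_k=\bar\nu+\frac{t^k}{2t-1}$$

is a closed-loop trajectory. The lasso loop thus has unbounded trajectories for every step size and every weight.

### C. Problem Formulation

**Assumption 1.** The matrix $R$ is positive definite. The set $\mathcal U$ is closed and convex and contains $0$. The function $f$ is convex and nonnegative, and its gradient is $2$-Lipschitz. The matrices $G$ and $\hat G$ lie in a known compact convex set $\mathcal G$.

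This covers both sets in (3), polytopic uncertainty, and squared-distance penalties for convex output constraints. Singular $R$ is treated in Remark 1. We compare three values:

$$V^\circ(w)=\min_{u\in\mathcal U}\Phi(u;G,w),\qquad \underline V(w)=\max_{G'\in\mathcal G}\min_{u\in\mathcal U}\Phi(u;G',w),\qquad \overline V(w)=\min_{u\in\mathcal U}\max_{G'\in\mathcal G}\Phi(u;G',w).$$

They satisfy $V^\circ\le\underline V\le\overline V\le f$. The unique minimizers in $V^\circ$ and $\overline V$ are denoted by $u^\circ$ and $u^*$. A subscript $k$ indicates evaluation at $w_k$.

Our goal is to guarantee the max-min value $\underline V$ for every $G\in\mathcal G$. No lower level is possible, because on a plant attaining the maximum every input costs at least $\underline V$.

## III. Max-Min Feedback Optimization

### A. Tractable Reformulation

Let $f^*$ be the convex conjugate of $f$. For a vector $z$, which acts as a price on the output error, define

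$$\sigma(u,z)=\max_{G'\in\mathcal G}z^\top G'u,\qquad v(z)=\operatorname*{argmin}_{u\in\mathcal U}\ \|u\|_R^2+\sigma(u,z),\tag{6}$$

$$\mathcal L(u,z;G',w)=\|u\|_R^2+z^\top(G'u+w)-f^*(z).$$

The Fenchel–Young inequality gives $\mathcal L(u,z;G',w)\le\Phi(u;G',w)$, with equality for $z=\nabla f(G'u+w)$.

Problem (6) is strongly convex. For the sets (3),

$$\sigma(u,z)=z^\top\hat Gu+\|z\|\,\Omega(u),\tag{7}$$

so (6) is a nominal problem with the regularizer $\Omega$ and the weight $\|z\|$. The next theorem shows that the response $v(\cdot)$, which involves neither $G$ nor $w$, certifies the max-min value.

**Theorem 1.** *Under Assumption 1, for every $w$,*

$$\underline V(w)=\max_z\ \max_{G'\in\mathcal G}\ \mathcal L\big(v(z),z;G',w\big).$$

*Proof.* Fix $z$ and write $v=v(z)$. The function $\|u\|_R^2+z^\top G'u$ is continuous, strongly convex in $u$, and affine in $G'$. Since $\mathcal G$ is compact and convex, the minimum over $u$ and the maximum over $G'$ commute [18], and both are attained. Hence, there is a saddle point $(v,G_z)$. By strong convexity, all $G'\in\mathcal G$ and $u\in\mathcal U$ satisfy

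$$\|v\|_R^2+z^\top G'v\ \le\ \|v\|_R^2+z^\top G_zv\ \le\ \|u\|_R^2+z^\top G_zu-\|u-v\|_R^2.\tag{8}$$

It follows that $\mathcal L(v,z;G',w)\le\mathcal L(u,z;G_z,w)\le\Phi(u;G_z,w)$. Minimizing over $u$ gives $\mathcal L(v,z;G',w)\le\underline V(w)$.

Conversely, let $(\bar G,\bar u)$ attain $\underline V(w)$, and put $\bar z=\nabla f(\bar G\bar u+w)$. The convex functions $\mathcal L(\cdot,\bar z;\bar G,w)$ and $\Phi(\cdot;\bar G,w)$ have the same value and gradient at $\bar u$. Thus $\bar u$ minimizes both over $\mathcal U$, and $\underline V(w)\le\mathcal L(v(\bar z),\bar z;\bar G,w)$. ∎

### B. Design of the Controllers

Choose $u_0\in\mathcal U$, a step size $\eta\in(0,1]$, and a predictor $N\in\{0,\hat G\}$. The controller is

$$u_{k+1}=(1-\eta)u_k+\eta v_k,\qquad z_k=\nabla f\big(e_k+N(u_{k+1}-u_k)\big),\tag{9a}$$

$$v_k=v(z_k).\tag{9b}$$

By convexity, $u_k\in\mathcal U$ for all $k$.

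*• The explicit controller ($N=0$)*

Here $z_k=\nabla f(e_k)$. For $f=\|\cdot\|^2$, $\mathcal U=\mathbb R^m$, and $R=\mu I$, the two sets in (3) give

$$v_k=-\frac1\mu\max\Big\{1-\frac{\varrho_{\rm gen}\|e_k\|}{\|\hat G^\top e_k\|},0\Big\}\hat G^\top e_k\qquad\text{and}\qquad v_k=-\frac1\mu\operatorname{soft}_{\|e_k\|\varrho_{\rm col}}\big(\hat G^\top e_k\big),$$

with $v_k=0$ if $\hat G^\top e_k=0$. A step is as cheap as a step of (5).

*• The predictive controller ($N=\hat G$)*

Here $z_k$ is the gradient at the predicted next error, so (9) is implicit. Lemma 1 in the Appendix shows that a solution exists. For the sets (3), it is found by a scalar search over the regularization weight. If there are several solutions, any of them may be used.

## IV. Performance Guarantee

The main difficulty is that $\mathcal G$ may contain singular matrices and gains of either sign, so the iteration need not be a contraction. We therefore use the cost on the true plant, augmented by the state lag $\xi_k=x_k-x_{\mathrm{ss},k}$, as a storage function.

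We measure uncertainty by

$$\beta(M)=\max_{G'\in\mathcal G}\|(G'-M)R^{-1/2}\|,\qquad \theta=\min\{\beta(G),1\},$$

where the matrix norm is spectral. Note that $\theta\le2\beta(\hat G)$. Choose $P\succ0$, $\alpha\in(0,1)$, and $b\ge0$ such that, for all $\xi$ and $u$,

$$\|A\xi\|_P\le\alpha\|\xi\|_P,\qquad \|SC\xi\|\le\|\xi\|_P,\qquad \|(I-A)^{-1}Bu\|_P\le b\|u\|_R.\tag{10}$$

Such a choice exists: take a large multiple of the solution of $A^\top PA-P+I=0$.

**Theorem 2.** *Let system (1) be stable and let Assumption 1 hold. Fix $c\ge4/(1-\alpha)$ and*

$$0<\eta\le\eta^*=\min\Big\{\frac{1-\alpha}{2},\ \Big(1+2\beta(N)^2+\frac{c\,b^2}{1-\alpha}\Big)^{-1}\Big\}.\tag{11}$$

*For arbitrary disturbances and references, every trajectory of (1) and (9) satisfies, for all $k\ge0$,*

$$\big(\Phi_k(u_k)+c\|\xi_k\|_P^2\big)^{1/2}\le\underline V_k^{1/2}+E_k,\tag{12a}$$

$$\big(\|u_k-u_k^\circ\|_R^2+c\|\xi_k\|_P^2\big)^{1/2}\le\theta\,\underline V_k^{1/2}+E_k,\tag{12b}$$

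$$\big(\|u_k-u_k^*\|_R^2+c\|\xi_k\|_P^2\big)^{1/2}\le2\theta\,\overline V_k^{1/2}+E_k.\tag{12c}$$

*Here $E_0=\big(\Phi_0(u_0)-V_0^\circ+c\|\xi_0\|_P^2\big)^{1/2}$ and $E_{k+1}=\sqrt{1-\eta}\,E_k+q_k$, with*

$$q_k=2\|w_{k+1}-w_k\|+\sqrt c\,\big\|(I-A)^{-1}(d_{x,k+1}-d_{x,k})\big\|_P.$$

*In particular, $E_k\le(1-\eta)^{k/2}E_0+\frac2\eta\max_{i<k}q_i$ for $k\ge1$.*

*Proof.* See Appendix B. ∎

The main statement is (12a). The optimal level $\underline V_k$ appears with coefficient one, and model mismatch adds no further offset. The size of $\mathcal G$ limits the step size, but $\eta^*$ is always positive.

Bound (12c) is the counterpart of [9, Thm. 2], and (12b) gives the same kind of estimate for the optimizer of the true plant. Neither right-hand side involves the trajectory after time zero. The offset in (12c) scales with the size of $\mathcal G$ and, unlike the mismatch term in [9], need not vanish when $H=\hat H$. Section V-D explains why.

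**Corollary 1.** *Under the conditions of Theorem 2, the following hold.*

1. *If the disturbances and references are bounded, then so are $u_k$ and $x_k$. If they are constant, then $\limsup_k\Phi_k(u_k)\le\underline V$.*
2. *The cost at the measured output satisfies $\|u_k\|_R^2+f(e_k)\le(1+1/c)\big(\underline V_k^{1/2}+E_k\big)^2$.*
3. *Suppose also that $f=\|\cdot\|^2$, that $\mathcal G$ is one of the sets (3), and that $\beta(\hat G)\le\frac12$. For constant disturbances and references, $(u_k,x_k)$ converges geometrically to a limit that is independent of the initial condition.*

The proof is in Appendix C. Statement 1 applies in particular to the example of Section II-B.

Without plant dynamics, the step size can be larger.

**Proposition 1.** *Let Assumption 1 hold, and let the plant be static, $e_k=Gu_k+w$, with constant $w$. Put $\beta=\beta(\hat G)$. Then (9) with $N=\hat G$ and $\eta=1/(1+\beta^2)$ satisfies*

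$$\Phi(u_{k+1};G,w)-\underline V(w)\le\frac{\beta^2}{1+\beta^2}\big(\Phi(u_k;G,w)-\underline V(w)\big).\tag{13}$$

This proof is also in Appendix C. The factor in (13) depends only on the weighted uncertainty radius $\beta$, and not otherwise on the dimension or on $\hat G$.

**Remark 1.** If $R$ is only positive semidefinite, apply the controller and Theorem 2 with $R+\varepsilon I$. Then (12a) bounds the original cost through the max-min value $\underline V^\varepsilon$ of the modified problem.

Moreover, $\underline V^\varepsilon(w)\downarrow\underline V(w)$ as $\varepsilon\downarrow0$, where the inner minimum in $\underline V$ is read as an infimum. To see this, fix $\delta>0$. Each $G'\in\mathcal G$ admits an input of cost below $\underline V+\delta$, and this input also works in a neighborhood of $G'$. By compactness, finitely many inputs $u^j$ serve all of $\mathcal G$. Hence, $\underline V^\varepsilon\le\underline V+\delta+\varepsilon\max_j\|u^j\|^2$. The admissible step size shrinks with $\varepsilon$.

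## V. Analytical Case Studies

We test the guarantee on four instances that can be solved by hand. Throughout, $f=\|\cdot\|^2$, $\mathcal U=\mathbb R^m$, $S=I$, and $w$ is constant.

### A. Comparison with the Min-Max Input

Let $\mathcal G=[\frac12,\frac32]$, $\hat G=1$, $w=-1$, and $R=\mu\in(0,\frac14]$. The minimizer of (4) is $u^*=1$, so

$$\overline V=\mu+\tfrac14,\qquad \underline V=\max_{g\in\mathcal G}\frac{\mu}{\mu+g^2}=\frac{\mu}{\mu+1/4}.$$

On the plant $G=\frac12$, perfect tracking of $u^*$ costs $\overline V$. This exceeds our guaranteed level by the factor $(\mu+\frac14)^2/\mu$, which is unbounded as $\mu\to0$.

### B. Comparison with Linear Controllers

**Proposition 2.** *Let $\hat G=I_m$, $R=I_m/m$, and $\mathcal G=\mathcal G_{\rm col}$ with all radii equal to $2/\sqrt m$. Consider the plants $x_{k+1}=\frac12x_k+\frac12Gu_k$, $e_k=x_k+w$. Suppose a finite-dimensional linear time-invariant controller from $e$ to $u$ makes the loop asymptotically stable for all $G\in\mathcal G$. Then, for $G=I$ and some coordinate vector $w$,*

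$$\lim_{k\to\infty}\Phi(u_k;I,w)>\frac14\ge\frac m{20}\,\underline V(w).$$

*Proof.* For a coordinate vector $w$, taking $u=-w$ in (4) gives $\underline V(w)\le\overline V(w)\le5/m$.

On the plant $G=I$, the input converges to $-Tw$ for a fixed matrix $T$. We claim that $\|Tw\|_1<\sqrt m/2$ for every unit vector $w$. If not, put $u=-Tw$ and $\Delta=w\operatorname{sgn}(u)^\top/\|u\|_1$. Then $I+\Delta\in\mathcal G$ and $(I+\Delta)u=u+w$. The plant $I+\Delta$ with zero disturbance therefore returns the same steady-state error to the controller. That loop has a nonzero equilibrium, which contradicts stability.

For every $\epsilon\in\{\pm1\}^m$, the claim gives $\epsilon^\top T\epsilon\le\|T\epsilon\|_1<m/2$. Averaging over $\epsilon$ yields $\operatorname{tr}T<m/2$, so $T_{ii}<\frac12$ for some $i$. For the $i$-th coordinate vector $w$, the limiting cost is at least $(1-T_{ii})^2>\frac14$. ∎

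Thus no retuning of (5a), and no other linear time-invariant robust design, reproduces (12a), even up to a dimension-free factor.

### C. Optimality of the One-Step Factor

Consider static plants with $m=2$, $R=I$, $\|w\|=1$, and $u_0=0$. Let $\hat G=sI$ with $s>0$, and let $\mathcal G=\{sI+tJ:|t|\le\beta\}$, where $J$ is the rotation by $\pi/2$. Then $\beta(\hat G)=\beta$, the initial cost is $1$, and $\underline V=1/(1+s^2)$.

The measurement $e_0=w$ carries no information about $t$. Any causal controller thus chooses $u_1$ independently of $t$. Its cost, averaged over $t=\pm\beta$, is

$$(1+\beta^2)\|u_1\|^2+\|su_1+w\|^2\ge\frac{1+\beta^2}{1+\beta^2+s^2}.$$

For one of these two plants,

$$\frac{\Phi(u_1;G,w)-\underline V}{\Phi(u_0;G,w)-\underline V}\ge\frac{\beta^2}{1+\beta^2+s^2}.$$

Letting $s\to0$ shows that no controller satisfies (13) with a smaller factor depending only on $\beta$. This concerns the one-step factor; we make no claim about optimal asymptotic rates.

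### D. The Offset from the Min-Max Input

Let $R=\hat G=1$, $w=-1$, and $\mathcal G=[1-\varrho,1+\varrho]$ with $\varrho\in(0,1)$. Put $g=1-\varrho$. Then $u^*=g/(1+g^2)$ and $\overline V=1/(1+g^2)$. On the plant $G=g$, the only input of cost at most $\overline V$ is $u^*$.

The exactly modeled plant $G=1$ with $w'=-(1+\varrho u^*)$ returns the same steady-state error for the input $u^*$. By homogeneity, its min-max input is $(1+\varrho u^*)u^*$.

Now take any time-invariant controller, driven by $e$, that has an equilibrium of cost at most $\overline V$ on the first plant. On the second plant it has an equilibrium at distance $\varrho(u^*)^2$ from the min-max input, although $H=\hat H$. This distance is asymptotic to $\theta/4$ as $\varrho\to0$. For such controllers, an offset of order $\theta$ in (12c) is unavoidable.

## VI. Conclusion

For stable linear plants with a positive definite input weight and a compact convex set of sensitivities, feedback can guarantee the max-min cost without identifying the plant. Regularizing in proportion to the measured error and averaging the responses is enough. The guarantee degrades linearly with disturbance drift, when measured in the square root of the cost. Open directions include nonlinear plants, accelerated rates, and convergence of the input under large uncertainty.

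## Appendix

### A. Supporting Lemmas

Assumption 1 holds throughout. A convex function with $2$-Lipschitz gradient satisfies, for all $a,a'$ [19, Thm. 2.1.5],

$$\tfrac14\|\nabla f(a')-\nabla f(a)\|^2\le f(a')-f(a)-\nabla f(a)^\top(a'-a)\le\|a'-a\|^2.\tag{14}$$

Taking $a'=a-\frac12\nabla f(a)$ and using $f\ge0$ gives

$$\|\nabla f(a)\|^2\le4f(a).\tag{15}$$

For $z=\nabla f(a)$ we have $f^*(z)=z^\top a-f(a)$. Hence, (14) with $a'=Gu+w$ reads

$$\tfrac14\|\nabla f(Gu+w)-z\|^2\le\Phi(u;G,w)-\mathcal L(u,z;G,w)\le\|Gu+w-a\|^2.\tag{16}$$

We write $z^\circ=\nabla f(Gu^\circ+w)$. Optimality of $u^\circ$ means that

$$(2Ru^\circ+G^\top z^\circ)^\top(u-u^\circ)\ge0\qquad\forall u\in\mathcal U.\tag{17}$$

The first lemma shows that the predictive controller is well defined.

**Lemma 1.** *For $N=\hat G$, equations (9) have a solution. For the sets (3), put $a=e_k-\eta\hat Gu_k$ and*

$$v^\tau=\operatorname*{argmin}_{u\in\mathcal U}\ \|u\|_R^2+\eta^{-1}f(a+\eta\hat Gu)+\tau\Omega(u),\qquad z^\tau=\nabla f(a+\eta\hat Gv^\tau).$$

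*Then $\tau=\|z^\tau\|$ for some $\tau\in[0,2f(a)^{1/2}]$, and any such $\tau$ gives a solution $(v_k,z_k)=(v^\tau,z^\tau)$.*

*Proof.* With $a$ as in the statement, we need $v=v(z)$ and $z=\nabla f(a+\eta\hat Gv)$. Choose $\kappa>f(a)/\eta$, and let $\mathcal U_\kappa=\{u\in\mathcal U:\|u\|_R^2\le\kappa\}$. Let $v_\kappa(z)$ be the minimizer in (6) over $\mathcal U_\kappa$. It is continuous in $z$, being the unique minimizer of a jointly continuous function over a fixed compact set.

Brouwer's theorem gives $v\in\mathcal U_\kappa$ with $v=v_\kappa(z)$ and $z=\nabla f(a+\eta\hat Gv)$. Comparison with $u=0$ yields $\|v\|_R^2+z^\top\hat Gv\le\|v\|_R^2+\sigma(v,z)\le0$. By convexity of $f$,

$$f(a)\ge f(a+\eta\hat Gv)-\eta z^\top\hat Gv\ge\eta\|v\|_R^2.$$

The added constraint is therefore inactive, and $v=v(z)$.

For the second claim, comparison with $u=0$ gives $\eta\|v^\tau\|_R^2+f(a+\eta\hat Gv^\tau)\le f(a)$. Thus $v^\tau$ stays in a compact set and is continuous in $\tau\ge0$. Also, $\|z^\tau\|\le2f(a)^{1/2}$ by (15). The intermediate value theorem gives a root of $\tau-\|z^\tau\|$. At a root, the optimality condition for $v^\tau$ coincides with that of (6)–(7) for $z=z^\tau$. ∎

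The next two lemmas concern the steady-state problems alone.

**Lemma 2.** *Let $z=\nabla f(a)$ for some $a$, and let $L=\mathcal L(v(z),z;G,w)$. Then*

$$L\le\underline V(w),\qquad L-V^\circ(w)\le\theta^2\,\underline V(w).$$

*Proof.* The first inequality follows from Theorem 1. It implies the second when $\theta=1$.

Let $\theta=\beta(G)<1$ and $v=v(z)$. Then

$$\begin{aligned}L&\overset{(a)}\le\mathcal L(u^\circ,z;G,w)+z^\top(G_z-G)(u^\circ-v)-\|u^\circ-v\|_R^2\\&\overset{(b)}\le V^\circ-\tfrac14\|z-z^\circ\|^2+\tfrac14\theta^2\|z\|^2\\&\overset{(c)}\le V^\circ+\frac{\theta^2}{4(1-\theta^2)}\|z^\circ\|^2\ \overset{(d)}\le\ \frac{V^\circ}{1-\theta^2}.\end{aligned}$$

Here (a) is the second inequality of (8) with $u=u^\circ$. Step (b) uses (16), the definition of $\beta(G)$, and Young's inequality. Step (c) maximizes over $z$, and (d) uses (15). Rearranging gives $L-V^\circ\le\theta^2L\le\theta^2\underline V$. ∎

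**Lemma 3.** *Let $u\in\mathcal U$ and $G'\in\mathcal G$.*

1. *$\|u-u^\circ\|_R^2\le\Phi(u;G,w)-V^\circ(w)$.*
2. *The functions $\Phi(u;G',w)^{1/2}$, $\underline V(w)^{1/2}$, and $\big(\Phi(u;G,w)-V^\circ(w)\big)^{1/2}$ are $1$-Lipschitz in $w$.*
3. *$\|u^*-u^\circ\|_R\le\theta\,\overline V(w)^{1/2}$.*

*Proof.* Expand $\|u\|_R^2$ around $u^\circ$, and apply (14) and (17). For every $u\in\mathcal U$ and every $h$, this gives

$$\Phi(u;G,w+h)\ge V^\circ(w)+h^\top z^\circ+\|u-u^\circ\|_R^2+\tfrac14\|\nabla f(Gu+w+h)-z^\circ\|^2.\tag{18}$$

Taking $h=0$ proves statement 1.

By (14) and (15), $\Phi(u;G',w+h)\le\big(\Phi(u;G',w)^{1/2}+\|h\|\big)^2$. This proves the first Lipschitz claim. The second follows because minima and maxima preserve a common Lipschitz constant.

For the third, let $\psi(w)=\Phi(u;G,w)-V^\circ(w)$ and $z=\nabla f(Gu+w)$. Inequality (18) implies both $V^\circ(w+h)\ge V^\circ(w)+h^\top z^\circ$ and $\|z-z^\circ\|^2\le4\psi(w)$. With (14), we obtain

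$$\psi(w+h)\le\psi(w)+h^\top(z-z^\circ)+\|h\|^2\le\big(\psi(w)^{1/2}+\|h\|\big)^2.$$

If $\theta=1$, statement 3 follows from statement 1 and $\Phi(u^*;G,w)\le\overline V$. Otherwise $\theta=\beta(G)$. Put $\delta=u^\circ-u^*$. The derivative of $\max_{G'}\Phi(\cdot;G',w)$ at $u^*$ in the direction $\delta$ is nonnegative. By Danskin's theorem [20], it equals the largest directional derivative among the maximizing $G'$. Hence, some $G'\in\mathcal G$ satisfies

$$\Phi(u^*;G',w)=\overline V,\qquad (2Ru^*+G'^\top z^*)^\top\delta\ge0,\qquad\text{where } z^*=\nabla f(G'u^*+w).$$

Adding (17) with $u=u^*$ gives

$$2\|\delta\|_R^2\le z^{*\top}(G'-G)\delta+(z^*-z^\circ)^\top G\delta.$$

By Young's inequality and (15), the first term on the right is at most $\|\delta\|_R^2+\theta^2f(G'u^*+w)$.

For the second term, write $G\delta=(G'-G)u^*-(G'u^*-Gu^\circ)$. Adding the lower bound in (14) to its symmetric counterpart gives $(z^*-z^\circ)^\top(G'u^*-Gu^\circ)\ge\frac12\|z^*-z^\circ\|^2$. The second term is therefore at most

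$$\theta\|z^*-z^\circ\|\|u^*\|_R-\tfrac12\|z^*-z^\circ\|^2\le\tfrac12\theta^2\|u^*\|_R^2.$$

Together, these bounds yield $\|\delta\|_R^2\le\theta^2\overline V$. ∎

The last lemma couples the controller to the plant. Define $s_k=u_{k+1}-u_k$ and $\xi_k^+=A\xi_k-(I-A)^{-1}Bs_k$. From (1) and the definition of $x_{\mathrm{ss},k}$,

$$e_k=Gu_k+w_k+SC\xi_k,\qquad \xi_{k+1}=\xi_k^+-(I-A)^{-1}(d_{x,k+1}-d_{x,k}).\tag{19}$$

Let $W_k=\Phi_k(u_k)+c\|\xi_k\|_P^2$ and $L_k=\mathcal L(v_k,z_k;G,w_k)$.

**Lemma 4.** *Let (1) and (9a) hold, with arbitrary $u_k,v_k\in\mathbb R^m$. For every $\eta\in(0,1]$,*

$$\Phi_k(u_{k+1})\le(1-\eta)\Phi_k(u_k)+\eta L_k+\|(G-N)s_k-SC\xi_k\|^2-\frac{1-\eta}{\eta}\|s_k\|_R^2.\tag{20}$$

*If $c$ and $\eta$ are as in Theorem 2, then*

$$\Phi_k(u_{k+1})+c\|\xi_k^+\|_P^2\le(1-\eta)W_k+\eta L_k.\tag{21}$$

*Proof.* Abbreviate $\ell(u)=\mathcal L(u,z_k;G,w_k)$. The upper bound in (16) with $a=e_k+Ns_k$, together with (19), gives

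$$\Phi_k(u_{k+1})\le\ell(u_{k+1})+\|(G-N)s_k-SC\xi_k\|^2.$$

The function $\ell$ is $\|\cdot\|_R^2$ plus an affine function, so

$$\ell(u_{k+1})=(1-\eta)\ell(u_k)+\eta\,\ell(v_k)-\eta(1-\eta)\|v_k-u_k\|_R^2.$$

Since $\ell(u_k)\le\Phi_k(u_k)$, $\ell(v_k)=L_k$, and $s_k=\eta(v_k-u_k)$, we obtain (20).

By (10) and convexity of the square,

$$\|(G-N)s_k-SC\xi_k\|^2\le2\beta(N)^2\|s_k\|_R^2+2\|\xi_k\|_P^2,$$

$$\|\xi_k^+\|_P^2\le\big(\alpha\|\xi_k\|_P+b\|s_k\|_R\big)^2\le\alpha\|\xi_k\|_P^2+\frac{b^2}{1-\alpha}\|s_k\|_R^2.$$

Insert the first inequality into (20), and add $c$ times the second. The coefficient of $\|s_k\|_R^2$ is nonpositive by (11). The coefficient of $\|\xi_k\|_P^2$ is $2+c\alpha$. This is at most $c(1-\eta)$, because $c(1-\alpha-\eta)\ge c(1-\alpha)/2\ge2$. This proves (21). ∎

### B. Proof of Theorem 2

We apply Lemma 4 with the disturbances frozen, and then use Lemma 3 to account for their change.

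*Proof.* Let $(t_k,\tau_k)$ denote either of the pairs

$$\big(W_k^{1/2},\ \underline V_k^{1/2}\big)\qquad\text{or}\qquad\big((W_k-V_k^\circ)^{1/2},\ \theta\,\underline V_k^{1/2}\big).$$

We show by induction that $t_k\le\tau_k+E_k$. At $k=0$, the first pair satisfies $t_0\le(V_0^\circ)^{1/2}+E_0\le\tau_0+E_0$, and the second has $t_0=E_0$.

Let $t_k^+$ be defined like $t_k$, with $(u_{k+1},\xi_k^+)$ in place of $(u_k,\xi_k)$ and with $w_k$ unchanged. For either pair, (21), Lemma 2, and the induction hypothesis give

$$(t_k^+)^2\le(1-\eta)t_k^2+\eta\tau_k^2\le\tau_k^2+2(1-\eta)\tau_kE_k+(1-\eta)E_k^2\le\big(\tau_k+\sqrt{1-\eta}\,E_k\big)^2.$$

Each of $t_k^+$ and $t_{k+1}$ is the Euclidean norm of a vector with two entries, one for the cost and one for the lag. We compare the cost entries by Lemma 3(2) and the lag entries by (19). This gives

$$t_{k+1}\le t_k^++\|w_{k+1}-w_k\|+\sqrt c\,\big\|(I-A)^{-1}(d_{x,k+1}-d_{x,k})\big\|_P.$$

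Lemma 3(2) and $\theta\le1$ also give $\tau_k\le\tau_{k+1}+\|w_{k+1}-w_k\|$. Therefore,

$$t_{k+1}\le\tau_{k+1}+\sqrt{1-\eta}\,E_k+q_k=\tau_{k+1}+E_{k+1}.$$

The first pair yields (12a). The second pair and Lemma 3(1) yield (12b). Bound (12c) follows from (12b), Lemma 3(3), the triangle inequality, and $\underline V_k\le\overline V_k$. Finally, the estimate on $E_k$ follows from $\sum_{j\ge0}(1-\eta)^{j/2}\le2/\eta$. ∎

### C. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* For bounded exogenous signals, $q_k$, $E_k$, and $\underline V_k\le f(w_k)$ are bounded. By (12a), so are $u_k$ and $\xi_k$, and hence $x_k$. For constant signals, $E_k\to0$. This proves statement 1.

By (19), the cost at the measured output is $\Phi(u_k;G,w_k+SC\xi_k)$. Lemma 3(2), (10), and the Cauchy–Schwarz inequality bound its square root by

$$\Phi_k(u_k)^{1/2}+\|\xi_k\|_P\le(1+1/c)^{1/2}W_k^{1/2}.$$

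Statement 2 now follows from (12a).

For statement 3, take two trajectories with the same exogenous signals, and mark their differences by a tilde. Let $(v,z)$ and $(v',z')$ be their values in (9b) at time $k$. By (8),

$$\|v\|_R^2+\sigma(v,z)\le\|v'\|_R^2+\sigma(v',z)-\|\tilde v\|_R^2.$$

Add the same inequality with the trajectories exchanged, and use (7). Since $\Omega$ is a seminorm,

$$2\|\tilde v\|_R^2\le-\tilde z^\top\hat G\tilde v+\|\tilde z\|\,\Omega(\tilde v).$$

Moreover, $\|(G-\hat G)\tilde v\|\le\Omega(\tilde v)\le\beta(\hat G)\|\tilde v\|_R\le\frac12\|\tilde v\|_R$. Thus $\tilde z^\top G\tilde v\le-2\|\tilde v\|_R^2+\|\tilde z\|\|\tilde v\|_R$. As $f^*=\frac14\|\cdot\|^2$, we get

$$\mathcal L(\tilde v,\tilde z;G,0)\le-\big(\|\tilde v\|_R-\tfrac12\|\tilde z\|\big)^2\le0.$$

Because $\nabla f$ is linear, the differences satisfy (1) and (9a) with zero exogenous signals. By (21), the quantity $\|\tilde u_k\|_R^2+\|G\tilde u_k\|^2+c\|\tilde\xi_k\|_P^2$ contracts by the factor $1-\eta$ at every step. For constant signals, comparing a trajectory with its own time shift shows that it converges geometrically. Comparing two trajectories shows that their limits agree. ∎

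*Proof of Proposition 1.* The derivation of (20) uses the plant only through the first identity in (19). For a static plant, that identity holds with the term $SC\xi_k$ removed. We have $\|(G-\hat G)s_k\|^2\le\beta^2\|s_k\|_R^2$ and $(1-\eta)/\eta=\beta^2$, so the last two terms of (20) have a nonpositive sum. Together with $L_k\le\underline V(w)$ from Theorem 1, this gives (13). ∎
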